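\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asp}{Assumption}
\newtheorem{exmp}{Example}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\1}{\mathbf 1}
\newcommand{\X}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\conv}{conv}

\title{Optimizing Black-box Metrics with\\ Optimally Few Validation Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many clean validation examples are needed to optimize a black-box function of the diagonal confusion entries when the training data is noisy or shifted. Following \citet{H21}, we assume that the shift can be approximately corrected by example weights in the span of $L$ basis functions. With $m$ classes and $n$ validation examples, their regret bound has a validation term of order at least $L^2m^{7/2}/\sqrt n$. It requires a smooth concave metric and well-conditioned probing classifiers. We reduce this term to $\sqrt{L/n}$ for every unknown Lipschitz metric, without any of these requirements. The factor multiplying the approximation slack drops from at least $Lm^2$ to $\sqrt{\log m}$. A lower bound shows that, for large training samples, our regret is minimax optimal apart from this last factor. For concave metrics, a polynomial-time variant attains the same validation rate, with a larger factor on the slack.
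\end{abstract}

\section{Introduction}

A classifier is often trained on plentiful data from the wrong distribution and judged by a metric whose formula is unavailable. The learner's link to the real objective is then a small clean validation sample, on which the metric can be evaluated. Since clean examples are the scarce resource, the main statistical question is how many of them are needed.

\citet{H21} gave a general answer. They model the correction between the two distributions by example weights, recover the weights by solving a linear system built from a few probing classifiers, and pass them to a Frank--Wolfe method. Their main theorem bounds the regret of the resulting plug-in classifier. The bound inherits the condition number of the linear system, and in the best case it asks for order $L^4m^7$ validation examples to reach a fixed accuracy.

We show that order $L$ examples are necessary and sufficient. This is fewer than the $Lm$ unknown weights, and too few for validation confusions to be accurate over all plug-in classifiers. We therefore estimate confusions without recovering the weights. The training sample tells us how to write any plug-in classifier as a combination of probing classifiers, and we apply the same combination to the probes' validation confusions. Doing this separately for groups of classes removes the dependence on $m$: a large group needs many probes, but it consists of rare classes, whose confusions have small variance.

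A second ingredient handles the black box. The metric can be queried only at validation confusions, which may be misleading for the classifier we wish to deploy. We let the queried classifier differ from the deployed one, and penalize the distance between the validation confusions of the first and the estimated confusions of the second.

\textbf{Contributions:} (i) We estimate the confusions of all plug-in classifiers at the validation rate $\sqrt{L/n}$ (Theorem~\ref{thm:est}). (ii) Our main result is a regret bound with this rate for every unknown Lipschitz metric (Theorem~\ref{thm:main}). (iii) We attain the rate in polynomial time for concave metrics (Theorem~\ref{thm:poly}). (iv) We prove a lower bound that matches the main result up to a factor $\sqrt{\log m}$ on the slack (Theorem~\ref{thm:lower}).

\textbf{Notations:} We write $[m]=\{1,\dots,m\}$, $\Delta_m$ for the distributions on $[m]$, and $\|\cdot\|$ for the Euclidean norm. The restriction of a vector $v$ to coordinates $G$ is $v_G$. Ties in an $\argmax$ go to the smallest index. Constants in $\cO(\cdot)$ are universal.

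\section{Problem Setup}

There are $m\ge2$ classes, and a classifier is a measurable map $h:\X\to\Delta_m$. We identify a deterministic classifier with its one-hot version. The learner has $N$ labeled training examples from a distribution $\mu$ and, independently, $n$ labeled validation examples from the true distribution $D$. We write $P$ for expectation under $\mu$ and $\hat P$ for the training average.

\textbf{Evaluation Metrics.} The diagonal confusions $c[h]\in[0,1]^m$ are
\[
c_i[h]=\E_{(x,y)\sim D}[\1(y=i)h_i(x)],
\]
and $\hat c[h]$ denotes the corresponding validation averages. The goal is to maximize $\cE[h]=\psi(c[h])$, where $\psi:[0,1]^m\to\R$ is $Q$-Lipschitz in the Euclidean norm. The learner knows $Q$, but sees $\psi$ only through queries $g\mapsto\hat\cE[g]=\psi(\hat c[g])$.

\textbf{Example Weights.} We are given basis functions $\phi=(\phi^1,\dots,\phi^L):\X\to[0,1]^L$. Coefficients $\alpha\in\R^{Lm}$ define weights $W_i(x)=\sum_\ell\alpha_i^\ell\phi^\ell(x)$. The weighted training objective is $\ip{\alpha}{\Phi[h]}$, where
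\[
\Phi_i^\ell[h]=P[\phi^\ell(x)\1(y=i)h_i(x)].
\]
Replacing $P$ by $\hat P$ gives $\hat\Phi[h]$.

\textbf{Plug-in Classifiers.} Let $\eta_i(x)=\mu(y=i\mid x)$, and let $\hat\eta:\X\to\Delta_m$ be a pre-trained model with error $\varepsilon=P\|\eta(x)-\hat\eta(x)\|_1$. Both $\phi$ and $\hat\eta$ are independent of the two samples; for instance, $\hat\eta$ may be fitted on a separate training split. The class $\cH$ consists of the classifiers $x\mapsto\argmax_iW_i(x)\hat\eta_i(x)$ for $\alpha\in\R^{Lm}$. A \emph{mixture} is a finite convex combination of classifiers.

It is tempting to maximize $\hat\cE$ over mixtures of $\cH$. The usual analysis of that method relies on uniform convergence of $\hat c$, which needs $n$ to grow with $m$.

\begin{exmp}[Validation confusions overfit]
Let $L=1$, $\phi^1\equiv1$, $\hat\eta=\eta$, and let $x$ be uniform on $\{2,\dots,m\}$. Under $\mu$ the label is $1$ or $x$ with equal probability, and under $D$ it is always $1$. Weight $2$ on class $1$ and weight $0$ elsewhere correct the shift exactly. Yet some $h\in\cH$ predicts class $1$ precisely on the validation instances. It has $\hat c_1[h]=1$ and $c_1[h]\le n/(m-1)$.
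\end{exmp}

\section{Estimating Confusions with Probing Classifiers}

We give two estimators $\tilde c[h]$ of $c[h]$. The first has the better statistical guarantee, and the second runs in polynomial time.

\subsection{Grouped Probes}

For a proper subset $G\subset[m]$, fix a reference class $j\notin G$. For deterministic $h$, let $h^G$ predict $h(x)$ if $h(x)\in G$, and $j$ otherwise. For $G=[m]$, put $h^G=h$. This operation preserves $c_G$. It also confines $\hat\Phi[h^G]$ to at most $2L|G|$ coordinates, so the number of probes needed for $G$ depends on $|G|$ and not on $m$.

\begin{algo}[\textbf{Grouped probes}, with integer parameter $K\ge1$]\label{alg:group}\leavevmode
\begin{enumerate}
\item Put $r=\lceil m^{1/K}\rceil\ge2$. Rank the classes by decreasing validation frequency $\hat\pi_i$. Let $G_1$ contain ranks $1,\dots,r$, and let $G_k$ contain the ranks in $(r^{k-1},r^k]$ for $2\le k\le K$. Discard empty groups.
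\item For each group $G$, use the training sample to choose at most $5^{2L|G|}$ probes $\cP_G\subseteq\cH$, and coefficients $\lambda^G(h)$ for each $h\in\cH$, such that
\begin{equation}\label{eq:span}
\hat\Phi[h^G]=\sum_{f\in\cP_G}\lambda^G_f(h)\,\hat\Phi[f^G],\qquad\|\lambda^G(h)\|_1\le2.
\end{equation}
\item For $h\in\cH$, output $\tilde c_G[h]=\sum_{f\in\cP_G}\lambda_f^G(h)\,\hat c_G[f]$ for each group. For a mixture, average the estimates of its components.
\end{enumerate}
\end{algo}

Step 2 is always feasible, by Lemma~\ref{lem:span} applied to the finite set $\{\hat\Phi[h^G]:h\in\cH\}$.

\subsection{Probes from Lewis Weights}

The second estimator treats one class at a time. Give class $i$ the reference class $i'=i+1$, with $m'=1$, and define two vectors in $\R^{2L}$:
\[
z_i(x)=\big(\phi(x)\hat\eta_i(x),\ \phi(x)\hat\eta_{i'}(x)\big),\qquad
z_i^\circ(x,y)=\big(\phi(x)\1(y=i),\ \phi(x)\1(y=i')\big).
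\]
Let $\cH^+\supseteq\cH$ consist of the classifiers $x\mapsto\argmax_i\ip{v_i}{z_i(x)}$ with $v_i\in\R^{2L}$. The algorithm accepts optional pilot weights $\hat a_i\in\R^{2L}$, which may all be zero.

\begin{algo}[\textbf{Lewis probes}]\label{alg:lewis}
For each class $i$, let $\bar z(x)$ be the orthogonal projection of $z_i(x)$ onto the span of its training values. The matrices below act on this span, and $0/0=0$.
\begin{enumerate}
\item Let $F(M)=\hat P\big[\bar z\bar z^\top/\sqrt{\bar z^\top M^{-1}\bar z}\big]$. Starting at $M=I$, repeat $M\leftarrow F(M)$ until $\frac12M\preceq F(M)\preceq2M$.
\item Put $w=M^{-1/2}\bar z$, $\theta_i=w/\|w\|$ and $A=\hat P[w\theta_i^\top]$.
\item Let $\hat b$ be the validation average of $\1(y=i)\theta_i(x)$, minus $\hat P[\theta_i\ip{\hat a_i}{z_i^\circ-z_i}]$.
\item Put $\tilde\eta_i(x)=w(x)^\top A^{-1}\hat b$, and output $\tilde c_i[h]=\hat P[\tilde\eta_ih_i]$ for every classifier $h$.
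\end{enumerate}
\end{algo}

The positive and negative parts of the coordinates of $\theta_i$ act as probabilities of predicting class $i$. Thus step 3 uses at most $4Lm$ probing classifiers in total. Step 1 ensures $\frac12I\preceq A\preceq2I$ for any choice of basis functions.

\section{Plug-in Based Algorithm}

\begin{algo}[\textbf{Decoupled plug-in}, with tolerance $\xi>0$]\label{alg:opt}
Compute $\tilde c$ by Algorithm~\ref{alg:group} or~\ref{alg:lewis}. Find a pair $(\hat g,\hat h)$ within $\xi$ of the supremum of
\begin{equation}\label{eq:gamma}
\Gamma(g,h)=\hat\cE[g]-Q\,\|\hat c[g]-\tilde c[h]\|,
\end{equation}
where $g$ is any classifier and $h$ is a mixture of $\cH$ or $\cH^+$, respectively. Output $\hat h$.
\end{algo}

The classifier $g$ may overfit freely. Its only role is to reveal the value of $\psi$ at a point close to $\tilde c[h]$. Finitely many queries suffice for any Lipschitz $\psi$: the objective is $2Q$-Lipschitz in $\hat c[g]$, so we may search a $\xi/(2Q)$-net of the known polytope $\{\hat c[g]\}$.

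\section{Theoretical Guarantees}

Our only distributional hypothesis is Assumption 1 of \citet{H21}.

\begin{asp}\label{asp}
There are $\nu\in[0,1)$ and $B>0$ with the following property. For each $\beta\in\R^m$ with $\|\beta\|\le1$, some $\alpha$ with $\|\alpha\|_1\le B$ satisfies
\[
|\ip{\alpha}{\Phi[h]}-\ip{\beta}{c[h]}|\le\nu\quad\text{for all classifiers }h.
\]
\end{asp}

If the property is assumed only for $\beta\ge0$, splitting $\beta$ into positive and negative parts gives this form with $\sqrt2\nu$ and $\sqrt2B$. For $\delta\in(0,1)$, the training sample enters through
\[
\tau=\sqrt{\frac{Lm\log m+\log(2/\delta)}{N}},\qquad\tau^+=\tau+\frac L{\sqrt N}.
\]
All proofs are in Appendix~\ref{app}.

\begin{thm}[\textbf{Error bound on estimated confusions}]\label{thm:est}
Under Assumption~\ref{asp}, with probability at least $1-\delta$, Algorithm~\ref{alg:group} satisfies, for all mixtures $h$ of $\cH$ simultaneously,
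\[
\|\tilde c[h]-c[h]\|\le\cO\Bigg(\sqrt{\frac{Lm^{1/K}+\log(2/\delta)}{n}}+\sqrt K\,(\nu+B\tau)\Bigg).
\]
\end{thm}

\begin{thm}[\textbf{Regret bound for Lipschitz metrics}]\label{thm:main}
Let $\psi$ be any unknown $Q$-Lipschitz function, and let Assumption~\ref{asp} hold. With probability at least $1-\delta$, Algorithm~\ref{alg:opt} with grouped probes returns a mixture $\hat h$ of $\cH$ with
\[
\max_h\cE[h]-\cE[\hat h]\le QB\varepsilon+Q\cdot\cO\Bigg(\sqrt{\frac{Lm^{1/K}+\log(2/\delta)}{n}}+\sqrt K\,(\nu+B\tau)\Bigg)+\xi .
\]
In particular, for $K=\lceil\log_2m\rceil$,
\[
\max_h\cE[h]-\cE[\hat h]\le QB\varepsilon+Q\cdot\cO\Bigg(\sqrt{\frac{L+\log(2/\delta)}{n}}+\sqrt{\log m}\,(\nu+B\tau)\Bigg)+\xi .
\]
\end{thm}

The maximum is over all classifiers, and the algorithm does not need to know $B$, $\nu$ or $\varepsilon$.

We compare with Theorem 2 of \citet{H21}, after substituting the weight error from their Theorem 1. That result takes $\psi$ to be known, concave and $\lambda_\psi$-smooth; an appendix extends it to unknown $\psi$ with these properties. It also assumes probes whose matrix of $\hat\Phi$-values has diagonal entries at least $\gamma$ and off-diagonal entries below $\gamma/(2\sqrt2Lm)$. Since $\sum_i\hat P[\phi^\ell\1(y=i)]\le1$, this forces $\gamma\le1/m$. For disjoint clusters it forces $\gamma\le1/(Lm)$. The terms compare as follows, omitting constants, confidence terms and the logarithms in the earlier bound.

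\begin{center}\small
\begin{tabular}{llll}
\toprule
&Validation&Slack&Error of $\hat\eta$\\
\midrule
\citet{H21}&$(QL^2\gamma^{-2}+\lambda_\psi)\,m^{3/2}/\sqrt n$&$QLm\nu/\gamma$&at least $QB\varepsilon$\\
Theorem~\ref{thm:main}&$Q\sqrt{L/n}$&$Q\sqrt{\log m}\,\nu$&$QB\varepsilon$\\
Lower bound (Theorem~\ref{thm:lower})&$Q\sqrt{L/n}$&$Q\nu$&$QB\varepsilon$\\
\bottomrule
\end{tabular}
\end{center}

Our training term is no larger than theirs, which is at least of order $QL^2m^{3/2}/(\gamma^2\sqrt N)$. Indeed, their bound on the inverse of the probing matrix allows one to take $B=\cO(Lm/\gamma)$. All rows use the Euclidean Lipschitz constant, which can itself depend on $m$; for accuracy, $Q=\sqrt m$.

Algorithm~\ref{alg:group} can take exponential time. To state the efficient result, suppose the basis functions split into blocks of size at most $s$, with functions in different blocks never nonzero at the same point. One can always take $s=L$, and disjoint clusters have $s=1$. Let $\alpha$ be the coefficients that Assumption~\ref{asp} gives for the $i$th coordinate vector $\beta=e_i$. Put
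\[
a_i=(\alpha_i^1,\dots,\alpha_i^L,-\alpha_{i'}^1,\dots,-\alpha_{i'}^L),\qquad\kappa=\max_i\|\hat a_i-a_i\|_1 .
\]
The zero pilot has $\kappa\le B$.

\begin{thm}[\textbf{Regret bound in polynomial time}]\label{thm:poly}
Let $\psi$ be unknown and $Q$-Lipschitz, and let Assumption~\ref{asp} hold. With probability at least $1-\delta$, for any pilot (possibly data dependent), Algorithm~\ref{alg:opt} with Lewis probes satisfies
\[
\max_h\cE[h]-\cE[\hat h]\le Q\cdot\cO\Bigg(\sqrt{\frac{L\log(2/\delta)}n}+(B+\sqrt s\,\kappa)\varepsilon+\sqrt{sm}\,\big(\nu+(B+\kappa)\tau^+\big)\Bigg)+\xi .
\]
If $\psi$ is concave, the number of queries and arithmetic operations (including square roots) is polynomial in $L,m,n,N,Q/\xi,\max_i\|\hat a_i\|_1$ and the bit length of the input.
\end{thm}

For disjoint clusters and the zero pilot, the term in $\varepsilon$ is $\cO(QB\varepsilon)$. For overlapping bases it can be larger by a factor $\sqrt s$. Any weight elicitation routine can supply a pilot to reduce this loss. The error $\kappa$ of that routine then appears only in products with $\varepsilon$ and $\tau^+$, whereas it is an additive term in the earlier regret bound.

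\begin{thm}[\textbf{Lower bound}]\label{thm:lower}
Fix $m\ge2$, $L,n,N\ge1$, $Q>0$, $\nu\in[0,1)$, $\varepsilon_0\ge0$ and $B\ge2+L\min\{1,\sqrt{L/n}\}$. For every learner there is an instance with a known linear $Q$-Lipschitz metric, satisfying Assumption~\ref{asp} and $\varepsilon\le\varepsilon_0$, on which, with probability at least $1/7$,
\[
\max_h\cE[h]-\cE[\hat h]\ge\frac Q{144}\min\Big\{1,\ \sqrt{L/n}+\nu+B\varepsilon_0\Big\}.
\]
\end{thm}

The condition on $B$ holds if $B\ge L+2$, or if $B\ge3$ and $n\ge L^3$. In this range, for large $N$ and constant $\delta$, Theorem~\ref{thm:main} is minimax optimal up to universal constants whenever $\nu\sqrt{\log m}\le\sqrt{L/n}+B\varepsilon$. Otherwise it is optimal within a factor $\cO(\sqrt{\log m})$.

\section{Related Work}

\textbf{Methods for closed-form metrics.} \citet{N15,N24} reduce the optimization of confusion-matrix metrics to cost-sensitive problems, and \citet{ZA24} extend this to class-conditional label noise. Their multiclass bounds concern known convex or ratio-of-linear functions of the full confusion matrix, and are polynomial in $m$. \citet{DV26} analyzes post-processing for binary linear-fractional metrics. Objective~\eqref{eq:gamma} is related to the auxiliary-variable formulation of \citet{N19}; here the auxiliary variable must be the validation confusion of a second classifier.

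\textbf{Methods for black-box metrics.} The model, the assumption, the plug-in class and the idea of probing are due to \citet{H21}. We know of no later improvement of their regret bound. \citet{J20} optimize black-box metrics through adaptively combined surrogates. \citet{De25} tune class weights against a reference class, a device we also use, and give guarantees for linear diagonal metrics.

\textbf{Methods for distribution shift.} Confusion-matrix estimators of label-shift weights have error bounds that involve a smallest singular value \citep{Li18,Az19}. \citet{HK19} and \citet{CF26} establish minimax rates for binary transfer learning with target labels, under different relations between the distributions.

\textbf{Spanners and estimation.} Representation~\eqref{eq:span} is an $\ell_1$ spanner \citep{AK08,HKM14,BMV23}. Estimation through a finite family of tests goes back to \citet{Y85}; see \citet{DL01}. Algorithm~\ref{alg:lewis} uses the change of density of \citet{Le78}, computed by the iteration of \citet{CP15}. Its square-root loss on the slack parallels that of optimal design in misspecified linear bandits \citep{LSW20}. Its pilot correction is a doubly robust one \citep{RRZ94}.

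\section{Conclusion and Discussion}

Under the example weighting model, the validation cost of optimizing a Lipschitz metric is governed by the number of basis functions. We have not determined whether the factor $\sqrt{\log m}$ on the slack can be removed at the optimal validation rate, or attained in polynomial time. We do not claim optimality of the training term. Our algorithms read the validation labels, as does the earlier algorithm for known $\psi$. Obtaining the same rate from metric values alone, and treating off-diagonal confusions, remain open.

\appendix
\section{Proofs}\label{app}

Each upper bound uses at most four events that fail with probability at most $\delta$ each. Replacing $\delta$ by $\delta/4$ affects only constants. Throughout, $C$ is a universal constant and
\[
\rho=\frac{1+\sqrt{2\log(1/\delta)}}{\sqrt n}.
\]

\subsection{Concentration Bounds}

\begin{lem}[Vector averages]\label{lem:vec}
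With probability at least $1-\delta$, the average of $n$ i.i.d.\ vectors of norm at most $1$ is within $\rho$ of its mean.
\end{lem}
\begin{proof}
The distance has second moment at most $1/n$. Changing one vector changes it by at most $2/n$. Apply McDiarmid's inequality.
\end{proof}

\begin{lem}[Training averages]\label{lem:train}
With probability at least $1-\delta$, the following hold for every $q$ of the form $\phi^\ell(x)\1(y=j)$ or $\phi^\ell(x)\hat\eta_j(x)$.
\begin{enumerate}
\item[(a)] $|(P-\hat P)[q\,\1(h(x)\in G)]|\le C\tau$ for all $h\in\cH^+$ and $G\subseteq[m]$.
\item[(b)] $|(P-\hat P)[qu]|\le C\tau^+$ for all $u:\X\to[-1,1]$ of the form $u=\ip v{z_i}/\sqrt{z_i^\top Uz_i}$. Here $i\in[m]$, $v\in\R^{2L}$, $U\succeq0$, and $u=0$ where the denominator vanishes.
\end{enumerate}
\end{lem}
\begin{proof}
We use two standard facts. Over a class of sets of VC dimension $V$, with probability at least $1-\delta$, empirical and true probabilities differ by $\cO(\sqrt{(V+\log(2/\delta))/N})$ \citep{DL01}. Also, $T\ge p$ affine functions on $\R^p$ have at most $(8eT/p)^p$ sign patterns \citep{GJ95}.

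Suppose a class is a union of $J$ families, in each of which membership of a point is decided by the signs of $k$ affine functions of $p$ parameters. If $V\ge p$, the second fact gives $2^V\le J(8ekV/p)^p$. Hence $V=\cO(p\log(2k)+\log J)$.

For (a), consider the sets $\{q>a,\ h(x)\in G\}$. Comparing $q$ with $a$ and comparing all pairs of scores, we have $p=2Lm+1$, $k\le m^2+1$ and $J=2Lm2^m$. Thus $V=\cO(Lm\log m)$. Integrate the deviation bound over $a\in[0,1]$.

For (b), consider $\{q>a,\ u>b\}$ with $b>0$. The condition $u>b$ says that $z_i^\top Uz_i$, $\ip v{z_i}$ and $z_i^\top U'z_i$ are all positive, where $U'=vv^\top-b^2U$. Treating $(a,v,U,U')$ as free parameters gives $p=\cO(L^2)$, $k=4$ and $J=2Lm^2$. Thus $V=\cO(L^2+\log m)$. The class of functions $u$ is closed under negation, and
\[
qu=\int_0^1\!\!\int_0^1\big(\1(q>a,u>b)-\1(q>a,-u>b)\big)\,da\,db .
\]
Integrating the deviation bound proves (b).
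\end{proof}

\subsection{Proof of Theorem~\ref{thm:est}}

We first show that the probes exist, then record the effect of grouping, and finally bound the bias and noise in each group. We use the volume bound that a subset of the unit ball of a $d$-dimensional normed space has at most $5^d$ points if its pairwise distances exceed $1/2$.

\begin{lem}[Existence of probes]\label{lem:span}
Every finite $Z\subset\R^d$ has a subset $Z_0$ of size at most $5^d$ such that each element of $Z$ is a linear combination of $Z_0$ with coefficients of $\ell_1$ norm at most $2$.
\end{lem}
\begin{proof}
Give the span of $Z$ the norm with unit ball $\mathcal U=\conv(Z\cup-Z)$. Let $Z_0$ be a maximal subset of $Z$ with pairwise distances exceeding $1/2$, and put $\mathcal U_0=\conv(Z_0\cup-Z_0)$. Then $|Z_0|\le5^d$. Maximality and convexity give $\mathcal U\subseteq\mathcal U_0+\frac12\mathcal U$. Comparing support functions gives $\mathcal U\subseteq2\mathcal U_0$.
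\end{proof}

\begin{lem}[Group sizes and frequencies]\label{lem:groups}
Let $p_k=\max_{i\in G_k}\hat\pi_i$. Then
\[
\sum_kp_k|G_k|\le2r,\qquad\sum_kp_k\le1,\qquad\sum_kkp_k\le4.
\]
\end{lem}
\begin{proof}
We have $p_1|G_1|\le r$. For $k\ge2$, we have $|G_k|\le r|G_{k-1}|$, and every class in $G_{k-1}$ has frequency at least $p_k$. Hence $p_k|G_k|\le r\sum_{i\in G_{k-1}}\hat\pi_i$, and summing proves the first claim. The second holds because the $p_k$ are frequencies of distinct classes. The first class in $G_k$ has rank at least $2^{k-1}$, so $p_k\le2^{1-k}$. This gives the third.
\end{proof}

\begin{lem}[Bias within a group]\label{lem:bias}
On the event of Lemma~\ref{lem:train}, every group $G$ and every $h\in\cH$ satisfy
\[
\Big\|\sum_{f\in\cP_G}\lambda_f^G(h)c_G[f]-c_G[h]\Big\|\le3(\nu+CB\tau).
\]
\end{lem}
\begin{proof}
Let $\beta$ be a unit vector supported on $G$, and take its $\alpha$ from Assumption~\ref{asp}. For $f\in\cH$ put
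\[
\mathrm{res}(f)=\ip\beta{c[f^G]}-\ip\alpha{\hat\Phi[f^G]}.
\]
Each event $\{f^G(x)=i\}$ has the form $\{f(x)\in G'\}$. Lemma~\ref{lem:train}(a) therefore gives $\|\hat\Phi[f^G]-\Phi[f^G]\|_\infty\le C\tau$, and so $|\mathrm{res}(f)|\le\nu+CB\tau$. Since $c_G[f^G]=c_G[f]$, and the $\hat\Phi$ terms cancel by~\eqref{eq:span},
\[
\Big\langle\beta,\sum_f\lambda_f^G(h)c[f]-c[h]\Big\rangle=\sum_f\lambda_f^G(h)\,\mathrm{res}(f)-\mathrm{res}(h)\le3(\nu+CB\tau).
\]
Take the supremum over $\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Condition on the training sample and the validation \emph{labels}. This fixes the groups and probes. The validation instances remain independent, each with the conditional law under $D$ given its label. Let $\pi_i=D(y=i)$, and let $\bar c[f]$ be the conditional mean of $\hat c[f]$. Thus $\bar c_i[f]=\hat\pi_i\E_D[f_i(x)\mid y=i]$, taken to be zero if $\pi_i=0$. It follows that
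\begin{equation}\label{eq:prior}
|\bar c_i[f]-c_i[f]|\le|\hat\pi_i-\pi_i|\quad\text{for every }f.
\end{equation}

Put $R_k=\max_{f\in\cP_{G_k}}\|\hat c_{G_k}[f]-\bar c_{G_k}[f]\|$. If $p_k=0$ then $R_k=0$. Otherwise fix a probe $f$ and a unit vector $v$ supported on $G_k$. The variable $\ip v{\hat c[f]-\bar c[f]}$ is a sum of independent centered terms. The squared lengths of their ranges sum to at most $\sum_iv_i^2\hat\pi_i/n\le p_k/n$. By Hoeffding's inequality, it exceeds $t$ with probability at most $\exp(-2nt^2/p_k)$.

A $1/2$-net of the unit sphere in $\R^{G_k}$ has at most $5^{|G_k|}$ points, and the norm of a vector is at most twice its largest inner product with the net. There are at most $5^{3L|G_k|}$ pairs of a probe and a net point. Hence, with probability at least $1-2^{-k}\delta$,
\[
R_k^2\le\frac{2p_k}n\Big(3L|G_k|\log5+k\log2+\log\frac1\delta\Big).
\]
By a union bound, Lemma~\ref{lem:groups} and $Lr\ge2$, with probability at least $1-\delta$,
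\[
\sum_kR_k^2\le\frac{23Lr+2\log(1/\delta)}n .
\]
This also holds unconditionally. Intersect this event with that of Lemma~\ref{lem:train}, and with the event $\|\hat\pi-\pi\|\le\rho$ from Lemma~\ref{lem:vec}. By Lemma~\ref{lem:bias}, \eqref{eq:prior} and $\|\lambda^G(h)\|_1\le2$, every $h\in\cH$ satisfies
\[
\|\tilde c_{G_k}[h]-c_{G_k}[h]\|\le3(\nu+CB\tau)+2R_k+2\|(\hat\pi-\pi)_{G_k}\|.
\]
Taking the Euclidean norm over the at most $K$ groups gives
\[
\|\tilde c[h]-c[h]\|\le3\sqrt K(\nu+CB\tau)+2\sqrt{\frac{23Lr+2\log(1/\delta)}n}+2\rho .
\]
The same bound holds for mixtures by convexity. Finally, $r\le2m^{1/K}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix a maximizer $h^*$ of $\cE$, independently of the samples. One exists because $\psi$ is continuous and $\{c[h]\}$ is compact, being a weak-$*$ continuous image of the set of classifiers.

\begin{lem}[Approximation by plug-in mixtures]\label{lem:approx}
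For every classifier $h$, the distance from $c[h]$ to $\conv\{c[f]:f\in\cH\}$ is at most $2\nu+B\varepsilon$.
\end{lem}
\begin{proof}
Fix a unit vector $\beta$. Let $\alpha$ be given by Assumption~\ref{asp}, with weights $W_i$ and plug-in classifier $f\in\cH$. Then $|W_i|\le B$, and $\sum_iW_i\hat\eta_i(h_i-f_i)\le0$ pointwise. Therefore
\[
\ip\beta{c[h]-c[f]}\le2\nu+P\sum_iW_i\eta_i(h_i-f_i)\le2\nu+P\sum_iW_i(\eta_i-\hat\eta_i)(h_i-f_i)\le2\nu+B\varepsilon .
\]
The claim follows by separating $c[h]$ from the closed convex hull.
\end{proof}

\begin{lem}[From confusions to regret]\label{lem:reduce}
Suppose $\|\tilde c[h]-c[h]\|\le\Delta$ for all mixtures $h$ allowed in Algorithm~\ref{alg:opt}, and $\|\hat c[h^*]-c[h^*]\|\le\rho$. Then
\[
\cE[h^*]-\cE[\hat h]\le Q(B\varepsilon+2\nu+2\Delta+2\rho)+\xi .
\]
\end{lem}
\begin{proof}
The Lipschitz property gives
\[
\cE[\hat h]\ge\psi(\hat c[\hat g])-Q\|\hat c[\hat g]-c[\hat h]\|\ge\Gamma(\hat g,\hat h)-Q\Delta\ge\sup\Gamma-\xi-Q\Delta .
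\]
For any mixture $h$ of $\cH$, it also gives
\[
\Gamma(h^*,h)\ge\cE[h^*]-Q\rho-Q\big(\rho+\|c[h^*]-c[h]\|+\Delta\big).
\]
Take the supremum over $h$, apply Lemma~\ref{lem:approx}, and combine the two inequalities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:est} supplies $\Delta$. Lemma~\ref{lem:vec}, applied to the vectors $h^*_y(x)e_y$, supplies the bound on $\hat c[h^*]$. Apply Lemma~\ref{lem:reduce}. For $K=\lceil\log_2m\rceil$ we have $m^{1/K}\le2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}

Put $\Lambda=\sqrt{8s}$. The next lemma gives the counterpart of~\eqref{eq:span} for Lewis probes.

\begin{lem}[Representation by Lewis probes]\label{lem:lewis}
Fix a class $i$ and a function $t:\X\to[0,1]$. Let $\lambda=A^{-1}\hat P[wt]$ and $v(x)=\ip\lambda{\theta_i(x)}$. Then
\[
\|\lambda\|\le\sqrt{8L},\qquad\sup_x|v(x)|\le\Lambda,\qquad\hat P[(v-t)z_i]=0 .
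\]
\end{lem}
\begin{proof}
We have $A=M^{-1/2}F(M)M^{-1/2}$, so $\frac12I\preceq A\preceq2I$. Each $z_i(x)$ is supported on the coordinates of one block of basis functions. The training span is therefore an orthogonal sum of subspaces $E_b$, with dimensions $d_b\le2s$ and $\sum_bd_b\le2L$. All iterates $M$, and hence $A$, are block diagonal, and each $w(x)$ lies in a single $E_b$. Use a subscript $b$ for the corresponding components.

For a unit vector $e\in E_b$, the Cauchy--Schwarz inequality gives
\[
\big|\ip e{A_b^{-1/2}\hat P[w_bt]}\big|^2\le\hat P\bigg[\frac{\ip{A_b^{-1/2}e}{w_b}^2}{\|w_b\|}\bigg]\,\hat P\|w_b\|=1\cdot\operatorname{tr}A_b\le2d_b .
\]
Thus $\|\lambda_b\|^2\le4d_b$. Summing over $b$ proves the first claim. The second follows because $\theta_i(x)$ lies in one $E_b$ and has norm at most $1$. Finally, $\hat P[(v-t)w]=A\lambda-\hat P[wt]=0$, and $z_i=M^{1/2}w$ at training points.
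\end{proof}

\begin{proof}[Proof of the regret bound]
Write $D_i[u]=\E_D[\1(y=i)u(x)]$, and let $\hat D_i[u]$ be its validation average. Given the training sample, the stacked vector $(\1(y=i)\theta_i(x))_{i\in[m]}$ is a fixed function of $(x,y)$ with norm at most $1$. By Lemma~\ref{lem:vec}, with probability at least $1-\delta$,
\begin{equation}\label{eq:stack}
\sum_i\|(\hat D_i-D_i)[\theta_i]\|^2\le\rho^2 .
\end{equation}
Work on this event and that of Lemma~\ref{lem:train}. Neither involves the pilot.

Apply Assumption~\ref{asp} with $\beta=e_i$ to the classifier that predicts $i$ with probability $t(x)$ and $i'$ otherwise. It shows that $D_i[t]-P[t\ip{a_i}{z_i^\circ}]$ is within $\nu$ of a constant independent of $t$. Applying this to the positive and negative parts of $u/\|u\|_\infty$ and subtracting gives
\begin{equation}\label{eq:signed}
\big|D_i[u]-P[u\ip{a_i}{z_i^\circ}]\big|\le2\nu\|u\|_\infty\quad\text{for every bounded }u.
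\end{equation}

Fix $h\in\cH^+$ and take $\lambda,v$ from Lemma~\ref{lem:lewis} with $t=h_i$. Put $u=v-t$ and $d_i=z_i^\circ-z_i$. Since $\tilde c_i[h]=\ip\lambda{\hat b}$,
\[
\tilde c_i[h]-c_i[h]=(\hat D_i-D_i)[v]+D_i[u]-\hat P[v\ip{\hat a_i}{d_i}].
\]
Using $\hat P[uz_i]=0$, we can write this as $T_1+T_2+T_3+T_4$, where
\begin{align*}
T_1&=(\hat D_i-D_i)[v],&T_2&=D_i[u]-P[u\ip{a_i}{z_i^\circ}],\\
T_3&=P\big[v\ip{a_i-\hat a_i}{d_i}-t\ip{a_i}{d_i}\big],&T_4&=(P-\hat P)\big[u\ip{a_i}{z_i}+v\ip{\hat a_i}{d_i}\big].
\end{align*}
Let $\varepsilon_i=P|\eta_i-\hat\eta_i|$, so that $\sum_i\varepsilon_i=\varepsilon$. We bound the four terms.
\begin{itemize}
\item By Lemma~\ref{lem:lewis}, $|T_1|\le\sqrt{8L}\,\|(\hat D_i-D_i)[\theta_i]\|$.
\item By~\eqref{eq:signed}, $|T_2|\le2(1+\Lambda)\nu$.
\item The conditional mean of $d_i$ given $x$ is $(\phi(\eta_i-\hat\eta_i),\phi(\eta_{i'}-\hat\eta_{i'}))$. Hence $|T_3|\le(\Lambda\kappa+B)(\varepsilon_i+\varepsilon_{i'})$.
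\item Lemma~\ref{lem:train}(a) applies to $t$, and part (b) applies to $v/\Lambda$. Since $\|a_i\|_1\le B$ and $\|\hat a_i\|_1\le B+\kappa$, we get $|T_4|\le C(1+3\Lambda)(B+\kappa)\tau^+$.
\end{itemize}
Taking the Euclidean norm over $i$ and using~\eqref{eq:stack},
\[
\|\tilde c[h]-c[h]\|\le\sqrt{8L}\,\rho+2\sqrt m(1+\Lambda)\nu+2(B+\Lambda\kappa)\varepsilon+C\sqrt m(1+3\Lambda)(B+\kappa)\tau^+ .
\]
This extends to mixtures by linearity of $\tilde c$ and $c$. Lemmas~\ref{lem:vec} and~\ref{lem:reduce} finish the proof.
\end{proof}

\begin{proof}[Proof of the running time]
If $e^{-t}M\preceq M'\preceq e^tM$, the definition of $F$ gives $e^{-t/2}F(M)\preceq F(M')\preceq e^{t/2}F(M)$. Thus the logarithmic distortion between successive iterates halves at each step. The initial distortion, between $I$ and $F(I)$, is polynomial in the input length. So step 1 of Algorithm~\ref{alg:lewis} stops in polynomial time. The other steps are linear algebra. A Cholesky factor can replace $M^{1/2}$ without changing $\tilde\eta_i$.

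Let $\mathcal C=\{\tilde c[h]:h\text{ any classifier}\}$. The linear function $\ip\beta\cdot$ is maximized over $\mathcal C$ by the classifier $x\mapsto\argmax_i\beta_i\tilde\eta_i(x)$, which belongs to $\cH^+$. Hence $\mathcal C$ is a polytope whose points are all attained by mixtures of $\cH^+$. Lemma~\ref{lem:lewis} gives $|\tilde c_i[h]|\le\sqrt{8L}(1+\|\hat a_i\|_1)$, so $\mathcal C$ has polynomially bounded diameter.

Now allow any $h$ in~\eqref{eq:gamma}; this does not change the supremum. The objective depends only on the values of $g$ at validation instances and of $h$ at training instances. It is a concave function on a product of simplices, with a polynomial bound on its Lipschitz constant divided by $Q$. Each evaluation costs one query.

A linear function can be maximized to any accuracy over a convex body with known inscribed and circumscribed balls, given a membership oracle, in time polynomial in the dimension and the encoding lengths \citep[Section~4.3]{GLS88}. Drop the last coordinate of each simplex, and apply this result to the region below the graph of $\Gamma$, truncated from below. Projecting the approximate solution onto the simplices gives a pair $(\hat g,h_0)$ within $\xi/2$ of the supremum.

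It remains to replace $h_0$ by a mixture of $\cH^+$. Run Frank--Wolfe on $\|\cdot-\tilde c[h_0]\|^2$ over $\mathcal C$, starting from a member of $\cH^+$ and using the linear maximizers above. After $T$ steps, the squared distance is at most $4\operatorname{diam}(\mathcal C)^2/(T+2)$ \citep[Theorem~1]{Ja13}. Polynomially many steps therefore give a mixture $\hat h$ with $Q\|\tilde c[\hat h]-\tilde c[h_0]\|\le\xi/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use Assouad's method \citep[see][]{T09} on three families, one for each term. Take $\psi(c)=Q(c_1+c_2)/\sqrt2$. For $J\ge1$, $\zeta\in[0,1/2]$ and $\sigma\in\{\pm1\}^J$, define
\[
D_\sigma(x,1)=\frac{1+\zeta\sigma_x}{2J},\qquad D_\sigma(x,2)=\frac{1-\zeta\sigma_x}{2J},\qquad x\in[J].
\]
The other classes have probability zero.

\begin{lem}[Testing bound]\label{lem:assouad}
Suppose the learner's information about $\sigma$ is a function of $k$ independent draws from $D_\sigma$ and independent randomness, with $k\zeta^2\le J/16$. Then for some $\sigma$ its regret is at least $Q\zeta/12$ with probability at least $1/7$.
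\end{lem}
\begin{proof}
Let $y_\sigma(x)$ be $1$ if $\sigma_x=1$, and $2$ otherwise. Put $Z=J^{-1}\sum_x(1-\hat h_{y_\sigma(x)}(x))\in[0,1]$. Predicting a class other than $y_\sigma(x)$ at $x$ loses at least $\zeta/J$ in $c_1+c_2$. So the regret is at least $Q\zeta Z/\sqrt2$.

If $\sigma$ and $\sigma'$ differ only at $x$, the KL divergence between their samples is
\[
\frac{k\zeta}J\log\frac{1+\zeta}{1-\zeta}\le\frac{8k\zeta^2}{3J}\le\frac16 .
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. With $\sigma_x=1$, this gives
\[
\E_\sigma[1-\hat h_1(x)]+\E_{\sigma'}[1-\hat h_2(x)]\ge1-\E_\sigma\hat h_1(x)+\E_{\sigma'}\hat h_1(x)\ge\tfrac12 .
\]
Averaging over $x$ and $\sigma$, some $\sigma$ has $\E_\sigma Z\ge1/4$. For this $\sigma$, we have $Z\ge1/8$ with probability at least $1/7$. Finally, $8\sqrt2<12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
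The learner knows $\psi$ and the validation sample, so queries reveal nothing further. In each family, $\phi$ and $\hat\eta$ do not depend on $\sigma$. Unspecified basis functions and coefficients are zero. Fix $\|\beta\|\le1$.

\emph{Validation term.} Take $J=L$ and $\zeta=\frac14\min\{1,\sqrt{L/n}\}$. Let $\mu$ be uniform on $[J]\times\{1,2\}$, with $\hat\eta=\eta$. Let $\phi^1\equiv1$ and $\phi^\ell=\1(x=\ell)$ for $\ell\ge2$. The weights $W_1=\beta_1(1+\zeta\sigma_x)$ and $W_2=\beta_2(1-\zeta\sigma_x)$ have zero slack. Their coefficients satisfy
\[
\|\alpha\|_1\le(|\beta_1|+|\beta_2|)\big(1+\zeta+2\zeta(L-1)\big)\le\sqrt2(1+2\zeta L)\le B .
\]
Lemma~\ref{lem:assouad} applies with $k=n$.

\emph{Slack term.} Take $J=4n$ and $\zeta=\nu/2$. Again let $\mu$ be uniform on $[J]\times\{1,2\}$, with $\hat\eta=\eta$ and $\phi^1\equiv1$. The constant weights $W_1=\beta_1$ and $W_2=\beta_2$ have $\|\alpha\|_1\le\sqrt2\le B$ and slack at most $\zeta/2\le\nu$. Lemma~\ref{lem:assouad} applies with $k=n$.

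\emph{Class probability term.} Take $J=4(n+N)$, $\zeta=\frac12\min\{1,B\varepsilon_0\}$ and $p=2/B\le1$. Let $\mu$ draw from $D_\sigma$ with probability $p$, and otherwise return $(0,1)$, where $0$ is a new instance. Put $\phi^1=\1(x\ne0)$. The coefficients $\alpha_i^1=\beta_i/p$ for $i=1,2$ have zero slack and $\|\alpha\|_1\le\sqrt2/p\le B$. Let $\hat\eta$ be exact at $0$ and uniform on $\{1,2\}$ elsewhere. Then $\varepsilon=p\zeta\le\varepsilon_0$. Both samples can be simulated from $k=n+N$ draws of $D_\sigma$, so Lemma~\ref{lem:assouad} applies.

The largest of the three values of $\zeta$ is at least $\frac1{12}\min\{1,\sqrt{L/n}+\nu+B\varepsilon_0\}$. Using the corresponding family proves the theorem.
\end{proof}

\end{document}
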